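# THE WORST-CASE GROWTH CONDITION FOR THE INTEGRATED MEAN SQUARED ERROR OF POWER SERIES REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper shows how far the growth condition in the integrated mean squared error (IMSE) approximation of Hansen (2015) can be relaxed for untruncated power series regression. The $q$ regressors may have any bounded density with compact support, and the conditional variance is bounded away from zero and infinity. Let $K$ be the number of terms in the largest model and $\zeta$ the maximal length of its orthonormalized regressor vector. Set $\gamma_1=2$, and $\gamma_q=2+2/q$ for $q\ge2$. The approximation holds uniformly over degrees and averaging weights if $\limsup\zeta^2\log(K^2n^{\gamma_q})/n<1$, or if $\zeta^2K^{1/q}/n\to0$. We construct uniform distributions on compact sets which show that the constant 1 cannot be increased, and that $K^{1/q}$ cannot be replaced by any function of smaller order. For these designs the IMSE can diverge along a subsequence even though $\zeta^2\log K/n\to0$.

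## 1. INTRODUCTION

This paper asks how many terms a power series regression can contain before its integrated mean squared error (IMSE) departs from the usual sum of squared bias and asymptotic variance. Hansen (2015) proved that the two are uniformly equivalent under a small-ball condition on the regressors and the growth condition $\zeta^2K^{1+\delta}/n\to0$, which slightly strengthens that of Newey (1997). For convergence in probability, Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015) reduced the growth condition to $\zeta^2\log K/n\to0$. Xu and Zhang (2024) gave necessary conditions for stability in probability under Jacobi designs.

Expectations are more delicate, because rare samples with a nearly singular design matrix can dominate them. Cohen, Davenport, and Leviatan (2013) bound the expected error when $\zeta^2\log n/n$ is small, but they truncate the estimator. Mourtada (2022) treats the unmodified estimator but, like Hansen, uses a small-ball condition. No such condition holds for power series uniformly in the degree (Remark 2).

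We give a lower bound and a matching upper bound over the class of bounded densities with compact support in $\mathbb R^q$. Both involve the constant

$$
\gamma_q=\begin{cases}2,&q=1,\\ 2+2/q,&q\ge2.\end{cases}
$$

Suppose that the conditional variance is bounded away from zero and infinity. We show that the IMSE approximation is valid when $n$ exceeds

$$
\zeta^2\,(\gamma_q\log n+2\log K)
$$

by a fixed factor greater than one. This needs no truncation, small-ball condition, or smoothness, and it extends to averaging estimators. We then construct a fixed design for which every factor smaller than one is insufficient. Thus $\zeta^2\log K/n\to0$ does not control the IMSE.

The same results identify the best power of $K$ in a condition of the Newey–Hansen type. For power series, $\zeta^2K^{1/q}/n\to0$ is sufficient, and no smaller power is. With one regressor, Hansen's exponent can therefore be lowered from $1+\delta$ to $1$ and no further.

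Sharpness here is over the class of designs, and a particular design may permit more terms. Our examples have $\log K=o(\log n)$, so they determine the coefficient of $\log n$. We do not claim that the coefficient of $\log K$ is optimal.

The upper bound rests on a property of polynomials: outside an event of small probability, the design matrix can have one extremely small eigenvalue only if it has several small eigenvalues. Each additional small eigenvalue costs an exponential factor in probability. The lower bound constructs a support on which a single eigenvalue becomes as small as this property allows.

## 2. A CHERNOFF INEQUALITY FOR SEVERAL EIGENVALUES

Let $|\cdot|$ denote the Euclidean norm and $\|\cdot\|_S$ the spectral norm. Set $\beta(\eta)=1-\eta+\eta\log\eta$, which tends to one as $\eta\downarrow0$.

**THEOREM 1.** *Let $x_1,\dots,x_n$ be independent vectors in $\mathbb R^K$ with $\mathbb Ex_ix_i'=I$ and $|x_i|\le\zeta$. Let $\lambda_1\le\dots\le\lambda_K$ be the eigenvalues of $n^{-1}\sum_ix_ix_i'$. For $1\le d\le K$ and $0<\eta<1$,*

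$$
\mathbb P(\lambda_1+\dots+\lambda_d\le\eta d)\le\binom Kd\exp\left(-\beta(\eta)\frac{dn}{\zeta^2}\right).\tag{1}
$$

**Remark 1.** This is the matrix Chernoff inequality of Tropp (2012) applied on an exterior power. Gittens and Tropp (2011) bound interior eigenvalues, and Huang (2018) uses exterior algebra to bound sums of eigenvalues. Huang's inequality allows summands of any rank, and in this setting gives the $d$th root of the right side of (1). We need the factor $d$ in the exponent, which is available because the summands have rank one.

## 3. INVERSE MOMENT BOUNDS FOR POWER SERIES

Let $(y_i,z_i)$, $i=1,\dots,n$, be independent and identically distributed, and let $\mu$ be the law of $z_i\in\mathbb R^q$.

**Assumption 1.** $\mu$ has a bounded density and compact support $\mathcal Z$.

Let $\mathcal P_m$ be the space of polynomials of total degree at most $m$, and $K_m=\binom{m+q}{q}$ its dimension. Fitted values do not depend on the basis, so we let $x_m(z)$ list an $L^2(\mu)$-orthonormal basis of $\mathcal P_m$, nested in $m$. Define

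$$
x_{mi}=x_m(z_i),\qquad \widehat Q_m=\frac1n\sum_{i=1}^nx_{mi}x_{mi}',\qquad \zeta_m=\sup_{z\in\mathcal Z}|x_m(z)|.
$$

Note that $m<K_m\le\zeta_m^2$. With $\|p\|^2=\int p^2d\mu$ and $\|p\|_n^2=n^{-1}\sum_ip(z_i)^2$, the smallest eigenvalue of $\widehat Q_m$ is

$$
\widehat\lambda_m=\min_{0\ne p\in\mathcal P_m}\frac{\|p\|_n^2}{\|p\|^2}.
$$

It is nonincreasing in $m$. We start with a rough bound on its lower tail.

**LEMMA 1.** *Under Assumption 1 there is a constant $C_0\ge1$ such that, for $m\ge1$, $n\ge4K_m$, and $u>0$,*

$$
\mathbb P\big(\widehat\lambda_m\le u^{2m}\big)\le(C_0u)^{n/4}.
$$

Lemma 1 is informative only at levels exponentially small in $m$. The next result also covers levels that are powers of $n$, and is the main step in the upper bound.

**LEMMA 2.** *Under Assumption 1, for every $0<\varepsilon<1$ and $A\ge1$ there is an $N_0$ with the following property. If $m\ge1$ and $N_0\le N\le\min(n/\zeta_m^2,\,A\log n)$, then for every integer $k\ge1$,*

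$$
\mathbb P\left(\widehat\lambda_m\le\big(K_mn^{\gamma_q+\varepsilon}\big)^{-k}\right)\le2\left(K_me^{-(1-\varepsilon)N}\right)^{k+1}.\tag{2}
$$

Let $M=M_n\ge1$ be the largest degree considered. Our growth condition depends on the order $\alpha>0$ of the inverse moment.

**Assumption 2($\alpha$).** One of the following holds.

1. $\limsup_{n\to\infty}\zeta_M^2\log\big(K_M^{1+\alpha}n^{\alpha\gamma_q}\big)/n<1$.
2. $\zeta_M^2K_M^{1/q}/n\to0$.

**THEOREM 2.** *Under Assumptions 1 and 2($\alpha$), there is an $\eta\in(0,1)$ such that*

$$
\mathbb E\left[\widehat\lambda_M^{-\alpha}\,1\big(\widehat\lambda_M\le\eta\big)\right]\longrightarrow0.\tag{3}
$$

*In particular, $\limsup_n\max_{m\le M}\mathbb E\|\widehat Q_m^{-1}\|_S^\alpha<\infty$.*

**Remark 2.** Hansen (2015), adapting Ing and Wei (2003), derives inverse moment bounds from his Assumption 1.2. It bounds $\mathbb P(|p(z_i)|\le u)$ by a constant times a power of $u$, uniformly over unit-norm elements $p$ of all the models. This cannot hold for polynomials of unbounded degree. To see why, take a set $S$ with $\mu(S)=1/2$. Unit-norm polynomials approximate $\sqrt2\,1_S$ in $L^2(\mu)$, so the supremum of these probabilities is at least $1/2$ for every $u>0$.

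## 4. INTEGRATED MEAN SQUARED ERROR

Set $g(z)=\mathbb E(y_i\mid z_i=z)$, $e_i=y_i-g(z_i)$, and $\sigma_i^2=\mathbb E(e_i^2\mid z_i)$.

**Assumption 3.** $\|g\|<\infty$ and $0<\underline\sigma^2\le\sigma_i^2\le\overline\sigma^2<\infty$.

Let $\widehat g_m$ be the least-squares estimator in $\mathcal P_m$, and let $r_m$ be the residual from the $L^2(\mu)$ projection of $g$ on $\mathcal P_m$. Put $\phi_m=\|r_m\|$ and $\Omega_m=\mathbb E(x_{mi}x_{mi}'\sigma_i^2)$. The IMSE and Hansen's approximation to it are

$$
IMSE_n(m)=\mathbb E\|\widehat g_m-g\|^2,\qquad I_n(m)=\phi_m^2+\frac{\operatorname{tr}\Omega_m}{n}.
$$

**THEOREM 3.** *Under Assumptions 1, 2(1), and 3, as $n\to\infty$,*

$$
\max_{1\le m\le M}\left|\frac{IMSE_n(m)}{I_n(m)}-1\right|\longrightarrow0.
$$

Since $K_M\le\zeta_M^2$ and $\gamma_q\le3$, the condition $\limsup\zeta_M^2\log n/n<1/5$ implies Assumption 2(1) in every dimension.

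We now state the lower bound.

**THEOREM 4.** *Let $q\ge1$, and let $h$ be any nonnegative function with $h(K)=o(K^{1/q})$. There are a compact set $\mathcal Z\subset\mathbb R^q$ of positive volume and degrees $m_j\uparrow\infty$ such that the following holds when $z_i$ is uniform on $\mathcal Z$. Fix any $\theta>0$ and set $n_j=\lceil\theta\zeta_{m_j}^2\log\zeta_{m_j}^2\rceil$. Along the sequence $(m,n)=(m_j,n_j)$,*

$$
\frac{\zeta_m^2\log n}{n}\to\frac1\theta,\qquad \log K_m+h(K_m)=o(\log n),\qquad \log n=o(m),\tag{4}
$$

*and for every $\alpha>0$,*

$$
\mathbb E\|\widehat Q_m^{-1}\|_S^\alpha\ge n^{\alpha\gamma_q-\theta-o(1)}.\tag{5}
$$

*Under Assumption 3, along the same sequence,*

$$
IMSE_n(m)\ge n^{\gamma_q-1-\theta-o(1)}.\tag{6}
$$

**Remark 3.** The constant in Assumption 2.1 is best possible. Take $\theta<\gamma_q$ and any $g$ with $\phi_m=O(e^{-cm})$ for some $c>0$, such as a polynomial or the exponential of a coordinate. By (4), $I_n(m)=n^{-1+o(1)}$, so $IMSE_n(m)/I_n(m)\to\infty$. For $M_n=\max\{m_j:n_j\le n\}$, the limit superior in Assumption 2.1 with $\alpha=1$ is $\gamma_q/\theta$, which can be arbitrarily close to one. Likewise, (5) shows that the constant is best possible in Theorem 2 for every $\alpha$.

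**Remark 4.** Take $\theta<\gamma_q-1$. Then, for every $g$ allowed by Assumption 3, $IMSE_n(m)\to\infty$ while $I_n(m)\to0$ along the sequence. Yet (4) gives

$$
\frac{\zeta_m^2\log K_m}{n}\to0\qquad\text{and}\qquad\frac{\zeta_m^2h(K_m)}{n}\to0.
$$

Hence the condition of Belloni et al. (2015) does not imply even a bounded IMSE, and the factor $K^{1/q}$ in Assumption 2.2 cannot be reduced.

**Remark 5.** Suppose that the errors are independent $N(0,\sigma^2)$ and $g$ ranges over all of $\mathcal P_m$. Mourtada (2022, Thm. 1) shows that the minimax risk is $\sigma^2\mathbb E\operatorname{tr}\widehat Q_m^{-1}/n$. The right side of (6) therefore also bounds from below the maximal risk of every estimator over that class.

**Remark 6.** The support contains a small component, of probability about $\zeta_m^{-2}$, on which the polynomials have effectively one degree of freedom. The sample misses it with probability about $n^{-\theta}$. When $q=1$, the inverse design matrix is then of size at least $n^{2-o(1)}$. When $q\ge2$, we also place thin slabs along the zero set of one polynomial. These barely constrain that polynomial but do constrain its competitors, which yields the extra factor $n^{2/q}$.

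## 5. AVERAGING ESTIMATORS

For $w$ in the unit simplex $\mathcal W_n$ of $\mathbb R^M$, define

$$
IMSE_n(w)=\mathbb E\Big\|\sum_{m=1}^Mw_m\widehat g_m-g\Big\|^2,\qquad 
I_n(w)=\sum_{m,\ell=1}^Mw_mw_\ell\left(\phi_{m\vee\ell}^2+\frac{\operatorname{tr}\Omega_{m\wedge\ell}}n\right).
$$

**THEOREM 5.** *Under Assumptions 1, 2(1), and 3, as $n\to\infty$,*

$$
\sup_{w\in\mathcal W_n}\left|\frac{IMSE_n(w)}{I_n(w)}-1\right|\longrightarrow0.
$$

For this conclusion, Hansen (2015, Thm. 4) also assumes that $g$ has at least $q$ continuous derivatives and that every $\phi_m$ is positive. Neither assumption is needed here. Since $\mathcal W_n$ contains its vertices, Theorem 4 shows that the growth conditions in Theorem 5 are sharp in the same sense as those in Theorem 3.

## 6. PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $m$, $n$, $k$, or $w$. Except in the construction for Theorem 4, we rescale so that $\mathcal Z\subset[-1,1]^q$, and let $F$ bound the density. The coordinates of $z$ are written $z^{(l)}$. We use four classical facts.

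**(P1)** If $p\in\mathcal P_m$, $m\ge1$, and $\max_{[-1,1]^q}|p|\ge1$, then $\{z\in[-1,1]^q:|p(z)|\le u^m\}$ has volume at most $4q2^qu$ (Brudnyi and Ganzburg, 1973).

**(P2)** For $c_i\ge0$, real $t_i$, and $y>0$, the set $\{t:|\sum_ic_i/(t-t_i)|>y\}$ has length $2\sum_ic_i/y$ (Boole's identity; see Loomis, 1946).

**(P3)** Let a univariate polynomial of degree at most $m$ be bounded by one on $[-1,1]$. Then its derivative is bounded by $m^2$ there (Markov). At $t>1$, the polynomial is bounded by the Chebyshev polynomial $\cosh(m\operatorname{arcosh}t)$. See Borwein and Erdélyi (1995).

**(P4)** If $p$ has degree at most $m$ in each of $q$ variables, then $\max_Rp^2\le(m+1)^{2q}\operatorname{vol}(R)^{-1}\int_Rp^2$ on every box $R$. This follows by expanding $p$ in Legendre polynomials.

**Proof of Theorem 1.** For a symmetric $K\times K$ matrix $A$, define $A^{[d]}$ on $\bigwedge^d\mathbb R^K$ by

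$$
A^{[d]}(v_1\wedge\dots\wedge v_d)=\sum_{j=1}^dv_1\wedge\dots\wedge Av_j\wedge\dots\wedge v_d.
$$

This operator is symmetric and depends linearly on $A$. Its eigenvalues are the sums of $d$ eigenvalues of $A$ with distinct indices. Thus $X_i=(x_ix_i'/n)^{[d]}$ is positive semidefinite, $\|X_i\|_S\le\zeta^2/n$, and $\sum_i\mathbb EX_i=dI$.

Tropp (2012, Thm. 1.1) shows that independent positive semidefinite $D\times D$ matrices with $\|X_i\|_S\le R$ and $\sum_i\mathbb EX_i=dI$ satisfy

$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\eta d\Big)\le De^{-\beta(\eta)d/R}.
$$

Taking $D=\binom Kd$ and $R=\zeta^2/n$ gives (1). ∎

**Proof of Lemma 1.** We use a sample compression argument, in the sense of Littlestone and Warmuth (1986). Put $K=K_m$ and $t=(2u)^m$. Since $\mu$ has a density, almost surely every $K$ of the vectors $x_{mi}$ are linearly independent.

If $\widehat\lambda_m\le u^{2m}$, some $p\in\mathcal P_m$ with $\|p\|=1$ satisfies $|p(z_i)|\le t$ on a set $I$ of at least $n/2$ indices. These constraints define a bounded polytope in $\mathcal P_m$. The supremum norm on $[-1,1]^q$ is convex, so it is at least one at some vertex $p^*$. This vertex is determined by equations $p^*(z_i)=\pm t$ for $i$ in a set $J\subset I$ of size $K$.

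Fix $I$, $J$, and the signs, and condition on $(z_i)_{i\in J}$. If the resulting $p^*$ has supremum norm at least one, (P1) shows that each remaining constraint holds with probability at most $\min(1,Cu)$. There are at least $n/4$ such constraints, and they are conditionally independent. A union bound over the at most $8^n$ choices proves the lemma. ∎

**Proof of Lemma 2.** Write $K=K_m$, $\zeta=\zeta_m$, $\Lambda=Kn^{\gamma_q+\varepsilon}$, and $d=k+1$. Constants may depend on $\varepsilon$ and $A$. Taking $N_0$ large makes $n$ large and makes $m/n\le K/n\le1/N$ small.

If $k>m$, Lemma 1 and $\Lambda\ge n^2$ bound the probability in (2) by

$$
(C_0n^{-k/m})^{n/4}\le e^{-2kn/m}\le e^{-dN}.
$$

We may therefore suppose that $k\le m$. Choose $\eta\in(0,1)$ with $\beta(\eta)\ge1-\varepsilon$. Let $\mathcal G$ be the event that the $d$ smallest eigenvalues of $\widehat Q_m$ sum to more than $\eta d$. By Theorem 1,

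$$
\mathbb P(\mathcal G^c)\le\big(Ke^{-(1-\varepsilon)N}\big)^d.
$$

Steps 1 and 2 prove the following claim. On $\mathcal G$, outside an event of probability at most $e^{-dN}$, there are a polynomial $u\in\mathcal P_{m-k}$ with $\|u\|=1$ and a set $\mathcal B$ of at most $Cd$ indices such that

$$
\frac1n\sum_{i\notin\mathcal B}u(z_i)^2\le\left(CKn^{\gamma_q-2/q+\varepsilon/2}\right)^k\widehat\lambda_m.\tag{7}
$$

Step 3 shows that (7) and $\mathcal G$ together force $\widehat\lambda_m>\Lambda^{-k}$. This proves (2).

*Step 1: lowering the degree when $q=1$.* Let $\widehat p_0,\dots,\widehat p_m$ be the orthonormal polynomials for the empirical inner product, with positive leading coefficients. Let $a_j=\langle z\widehat p_{j-1},\widehat p_j\rangle_n\in(0,1]$ be their recurrence coefficients. We show that these are unlikely to be small. This is a finite-sample analogue of the result of Dombrowski (1978) that absolute continuity keeps recurrence coefficients away from zero.

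Let $t_1,\dots,t_j$ be the zeros of $\widehat p_j$, which are real and simple. For suitable constants $b_i$, the polynomials $\psi_i=b_i\widehat p_j/(z-t_i)$ form an empirically orthonormal basis of $\mathcal P_{j-1}$. Since

$$
b_i=\langle z\psi_i,\widehat p_j\rangle_n=a_j\langle\psi_i,\widehat p_{j-1}\rangle_n,
$$

we have $\sum_ib_i^2=a_j^2$. Expanding the constant function in this basis and using the Cauchy–Schwarz inequality gives

$$
\frac1{\widehat p_j(z)}=\sum_{i=1}^j\frac{c_i}{z-t_i},\qquad\sum_i|c_i|\le a_j.
$$

Apply (P2) with $y=1/4$ separately to the positive and negative coefficients. The set $\{|\widehat p_j|<2\}$ then has length at most $8a_j$. It consists of at most $m$ intervals, and it contains at least $3n/4$ observations because $\|\widehat p_j\|_n=1$.

Fix a small $a$ with $1/a$ an integer, and divide $[-1,1]$ into cells of length $a/m$. If some $a_j\le a$, then at least $3n/4$ observations lie in at most $10m$ cells. The probability of this event is at most

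$$
2^{2m/a}\,2^n(10aF)^{3n/4}\le e^{-n}\le e^{-dN},
$$

provided that $a$ is small enough and $m\le an/2$.

Suppose instead that all $a_j>a$. For $p\in\mathcal P_j$, set $v=\langle p,\widehat p_j\rangle_n\widehat p_{j-1}/a_j$. Both $v$ and $p-zv$ belong to $\mathcal P_{j-1}$, and both have empirical norm at most $2\|p\|_n/a$. One of them has $L^2(\mu)$ norm at least $\|p\|/2$. Hence $\widehat\lambda_{j-1}\le(4/a)^2\widehat\lambda_j$. Iterating gives (7) with $\mathcal B$ empty.

*Step 2: lowering the degree when $q\ge2$.* For a scalar or vector polynomial $P$ of degree at most $j$, where $j\ge1$, define

$$
D_jP=\Big(P-\frac1j\sum_{l=1}^qz^{(l)}\partial_lP,\ \frac{\partial_1P}j,\dots,\frac{\partial_qP}j\Big).
$$

By Euler's identity, every component has degree at most $j-1$. Also, $P$ is the combination of these $q+1$ blocks with coefficients $1,z^{(1)},\dots,z^{(q)}$. Thus $|P|^2\le(q+1)|D_jP|^2$ on $\mathcal Z$. In the other direction, for $j\le n$ and $2\le L\le n^3$,

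$$
\mu\big(|D_jP|>L|P|\big)\le\frac{C\log n}L.\tag{8}
$$

To prove (8), note that the event implies $|\partial_lP|>cjL|P|$ for some $l$. First let $P$ be scalar, and restrict it to a coordinate line on which it is not identically zero. There $|P'/P|\le\sum_i|t-t_i|^{-1}$, where the $t_i$ are the real parts of the zeros. Remove the points within $1/(jL)$ of some $t_i$, a set of length at most $2/L$. The sum has integral at most $2j\log(1+jL)$ over the rest of $[-1,1]$. Markov's inequality and Fubini's theorem give $\mu(|\partial_lP|>cjL|P|)\le C\log n/L$.

For vector $P$, apply this bound to $\xi'P$, where $\xi$ is standard Gaussian. If $U$ and $V$ are centered and jointly Gaussian with $\operatorname{var}U>\operatorname{var}V$, then $\mathbb P(|U|>|V|)\ge1/2$, because $U-V$ and $U+V$ are positively correlated. Averaging over $\xi$ therefore costs only a factor of two. This proves (8).

Now set $D=D_{m-k+1}\cdots D_m$ and $L=kn^{1+\varepsilon/4}$. For large $n$, every vector polynomial $P$ of degree at most $m$ satisfies

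$$
|P|^2\le(q+1)^k|DP|^2\ \text{ on }\mathcal Z,\qquad \mu\big(|DP|>L^k|P|\big)\le n^{-1-\varepsilon/8}.\tag{9}
$$

Let $G=n\widehat Q_m$ and take $P=G^{-1/2}x_m$, so that $\sum_i|P(z_i)|^2=K$. Put $s=\lceil8A/\varepsilon\rceil d$ and

$$
\mathcal B=\big\{i:|DP(z_i)|>2^sL^k|P(z_i)|\big\}.
$$

Since $P$ depends on the sample, (9) does not directly bound the size of $\mathcal B$. We remove this dependence by an elementary form of restricted invertibility (cf. Bourgain and Tzafriri, 1987).

Suppose that $\mathcal G$ occurs and that $\mathcal B$ has at least $2s$ elements. Choose $2s$ of them, and let $H$ be the Gram matrix of the corresponding vectors $P(z_i)$. Then $0\preceq H\preceq I$. On $\mathcal G$, fewer than $d$ eigenvalues of $\widehat Q_m$ are at most $\eta$, and each of their eigenvectors contributes at most one to $\operatorname{tr}H$. Consequently, for large $N_0$,

$$
\operatorname{tr}H\le d+\frac{2s\zeta^2}{n\eta}\le s.
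$$

The eigenvalues of $I-H$ thus lie in $[0,1]$ and sum to at least $s$. Their $s$th elementary symmetric function is at least one, by monotonicity and Schur concavity. It equals the sum of the $\binom{2s}s\le4^s$ principal minors of order $s$. Hence some $S\subset\mathcal B$ of size $s$ has $\det(I-H_S)\ge4^{-s}$, and so $I-H_S\succeq4^{-s}I$.

Let $G_S=\sum_{i\notin S}x_{mi}x_{mi}'$. The matrices $I-H_S$ and $G^{-1/2}G_SG^{-1/2}$ have the same eigenvalues apart from ones, so $4^{-s}G\preceq G_S\preceq G$. The polynomial $P_S=G_S^{-1/2}x_m$ therefore satisfies $|P_S|\le2^s|P|$ and $|DP_S|\ge|DP|$. It follows that

$$
|DP_S(z_i)|>L^k|P_S(z_i)|\qquad\text{for all }i\in S.
$$

For fixed $S$, the polynomial $P_S$ is independent of $(z_i)_{i\in S}$. By (9) and a union bound over $S$,

$$
\mathbb P\big(\mathcal G,\ \#\mathcal B\ge2s\big)\le n^sn^{-s(1+\varepsilon/8)}\le n^{-Ad}\le e^{-dN}.
$$

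Finally, choose $p=b'P$ with $\|p\|=1$ and $\|p\|_n^2=\widehat\lambda_m$. Then $|b|^2=n\widehat\lambda_m$ and $|Dp|\le|b||DP|$, so

$$
\frac1n\sum_{i\notin\mathcal B}|Dp(z_i)|^2\le4^sL^{2k}K\widehat\lambda_m,\qquad\int|Dp|^2d\mu\ge(q+1)^{-k}.
$$

After normalization, some component $u$ of $Dp$ makes the left side of (7) at most $(q+1)^k4^sL^{2k}K\widehat\lambda_m$. We have $4^s\le C^k$. Since $q\ge2$, we also have $k^2\le2K$, and hence $Kk^{2k}\le(8K)^k$. This gives (7).

*Step 3: producing $d$ small eigenvalues.* The probability measure $d\nu=u^2d\mu$ has density at most $F\zeta^2\le Fn$. Put $v=(4Fn)^{-1/q}/8$. There is a coordinate $l$ such that every univariate polynomial $r$ of degree at most $k$ satisfies

$$
\int r(z^{(l)})^2d\nu\ge\frac{v^{2k}}{2q}\max_{[-1,1]}r^2.\tag{10}
$$

Otherwise, choose for each $l$ a polynomial $r_l$ of supremum norm one that violates (10). The set $\bigcap_l\{|r_l(z^{(l)})|\le v^k\}$ then has $\nu$-measure at least $1/2$. By (P1) in one dimension, its volume within the cube is at most $(8v)^q=1/(4Fn)$. Its $\nu$-measure is therefore at most $1/4$, a contradiction.

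The products $f=u\,r(z^{(l)})$ form a $d$-dimensional subspace of $\mathcal P_m$. If $\widehat\lambda_m\le\Lambda^{-k}$, then (7) and (10) show that, on this subspace,

$$
\frac1n\sum_{i\notin\mathcal B}f(z_i)^2\le\big(Cn^{-\varepsilon/2}\big)^k\|f\|^2\le\frac\eta2\|f\|^2.
$$

An $L^2(\mu)$-orthonormal basis $f_1,\dots,f_d$ of the subspace satisfies $\sum_jf_j^2\le\zeta^2$ on $\mathcal Z$. Restoring the omitted observations gives

$$
\sum_{j=1}^d\|f_j\|_n^2\le\frac{\eta d}2+\frac{Cd}N\le\eta d.
$$

By Ky Fan's variational principle, the sum of the $d$ smallest eigenvalues is at most the left side. This contradicts $\mathcal G$. ∎

**Proof of Theorem 2.** Write $K=K_M$. Under Assumption 2.1 there is a $\theta>1$ such that, for large $n$,

$$
N:=\theta\log\big(K^{1+\alpha}n^{\alpha\gamma_q}\big)\le n/\zeta_M^2.
$$

Then $K\le n$, $N\to\infty$, and $N=O(\log n)$. Choose $\varepsilon$ with $(1-\varepsilon)\theta>1+\varepsilon/\gamma_q$, and choose $\eta$ with $\beta(\eta)\ge1-\varepsilon$. With $\Lambda=Kn^{\gamma_q+\varepsilon}$, we have

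$$
a_n:=\Lambda^\alpha Ke^{-(1-\varepsilon)N}\to0.
$$

Apply Theorem 1 with $d=1$ on the range $\Lambda^{-1}<\widehat\lambda_M\le\eta$, and Lemma 2 on each range $\Lambda^{-k-1}<\widehat\lambda_M\le\Lambda^{-k}$, $k\ge1$. The expectation in (3) is at most $2\sum_{k\ge0}a_n^{k+1}$, which tends to zero.

Under Assumption 2.2, set $N=n/\zeta_M^2$. Since $K^{1/q}\asymp M$, we have $N/M\to\infty$. Integrating the bound of Lemma 1 gives $\mathbb E\widehat\lambda_M^{-2\alpha}\le2C_0^{4\alpha M}$ once $n\ge\max(4K,32\alpha M)$. By the Cauchy–Schwarz inequality and Theorem 1, the expectation in (3) with $\eta=1/2$ is at most

$$
\left(2C_0^{4\alpha M}Ke^{-\beta(1/2)N}\right)^{1/2}\longrightarrow0.\qquad∎
$$

**Proof of Theorem 3.** Apply Theorem 5, proved below, at the vertices of $\mathcal W_n$. ∎

The set in Theorem 4 is built by repeatedly enlarging a finite union of boxes. When $q\ge2$ we use coordinates $(s,t)\in\mathbb R^{q-1}\times\mathbb R$, with $s_1\ge1$, defined by

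$$
z=(s_1,\dots,s_{q-1},s_1t),\qquad dz=s_1\,ds\,dt.
$$

Boxes are closed and nondegenerate, and are taken in these coordinates. Volumes and integrals refer to $dz$. An element of $\mathcal P_m$ has degree at most $m$ in each new coordinate, and its coefficient of $t^m$ is a constant multiple of $s_1^m$. When $q=1$, we set $z=t$ and omit $s$.

For $q\ge2$, call a finite union of boxes $Z$ *admissible* if there are $a>1$ and a finite union $E$ of nondegenerate compact intervals such that

$$
\{(a,0,\dots,0)\}\times E\ \subset\ Z\ \subset\ \{1\le s_1\le a,\ t\in E\}.
$$

For $q=1$, every such union $Z=E$ is admissible. For a compact set $Z$ of positive volume, define

$$
\zeta_m(Z)=\sup\Big\{|P(z)|:z\in Z,\ P\in\mathcal P_m,\ \int_ZP^2\le1\Big\}.
$$

By (P4), $\zeta_m(Z)=O(m^q)$ for each admissible $Z$.

**LEMMA 3.** *Let $Z$ be admissible and let $0<\omega<1$. There is a $c>0$ such that, for every sufficiently large $m$, there are an admissible set $Z'\supset Z$ within distance $\omega$ of $Z$, a box $B\subset Z'$ of volume $v$, and a nonzero $p\in\mathcal P_m$ with*

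$$
cm\le\log(1/v)\le\omega m,\qquad v\,\zeta_m(Z')^2\le1+\omega,\qquad\int_{Z'\setminus B}p^2\le v^{\gamma_q-\omega}\int_Bp^2.\tag{11}
$$

**Proof of Lemma 3.** If $q\ge2$, fix $a'>a$ close to $a$ and set

$$
\Sigma=[(a+a')/2,\,a']\times[0,a'-a]^{q-2}.
$$

In all dimensions, next fix $\tau>\max E$ close to $\max E$. Constants in this proof may depend on $Z$, $a'$, and $\tau$.

*Step 1: an interpolation system.* Let $t_1,\dots,t_m$ be Fekete points of $E$, that is, points of $E$ that maximize $\prod_{i<j}|t_i-t_j|$. By maximality, their Lagrange polynomials $l_i$, of degree $m-1$, satisfy $|l_i|\le1$ on $E$. Let $\pi$ be the positive multiple of $\prod_i(t-t_i)$ with $\max_E|\pi|=1$, and put $X=\pi(\tau)$.

The identity $\pi(t)=\pi'(t_i)(t-t_i)l_i(t)$ gives $|\pi'(t_i)|\ge1/\operatorname{diam}E$. Hence, on the interval $[(\tau+\max E)/2,\tau]$,

$$
0<\pi\le X,\qquad0<\pi'/\pi\le Cm,\qquad|l_i|\le CX,\qquad|l_i'|\le CmX.\tag{12}
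$$

Interpolate, at the $t_i$, the Chebyshev polynomial of degree $m-1$ for the convex hull of $E$. By (12), its value at $\tau$ is at most $CmX$. Also apply (P3) to $\pi$ on the last interval of $E$. For large $m$, these two observations give

$$
e^{cm}\le X\le e^{\omega'm},
$$

where $\omega'\to0$ as $\tau\downarrow\max E$. We choose $\tau$ so that $2q\omega'\le\omega$ and, if $q\ge2$, so that $3q\omega'\le\log(a'/a)$.

*Step 2: the enlargement.* If $q=1$, set

$$
\rho=v=(m^5X)^{-2/3},\qquad B=[\tau-\rho,\tau],\qquad Z'=Z\cup B,\qquad p=\pi.
$$

If $q\ge2$, set

$$
\rho=\frac1{m^2X},\qquad B=[a'-\rho,a']\times[0,\rho]^{q-2}\times[\tau-\rho,\tau],\qquad p=(s_1/a')^m\pi(t).
$$

Here $v\asymp\rho^q$, and $p$ is a homogeneous polynomial of degree $m$ in $z$. Choose closed intervals $J_i\subset E$ of length $\kappa=m^{2q+3}v$ with $t_i\in J_i$. Let $\Sigma'=\Sigma\cap\{s_1\ge a'-v^3\}$, and define

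$$
Z'=Z\cup B\cup(\Sigma'\times E)\cup\bigcup_{i=1}^m(\Sigma\times J_i).
$$

In both cases, for large $m$, the set $Z'$ is admissible, with $E\cup[\tau-\rho,\tau]$ in place of $E$ and, if $q\ge2$, with $a'$ in place of $a$. It lies within distance $\omega$ of $Z$ if $a'$ and $\tau$ were chosen close enough. Moreover, $e^{-2q\omega'm}\le v\le e^{-cm}$, which gives the first part of (11).

*Step 3: concentration of $p$ on $B$.* By (12), $p=X(1+O(m\rho))$ on $B$. Thus $\int_Bp^2\sim vX^2$.

If $q=1$, then $\int_Zp^2\le C$, while $vX^2=v^{-2}m^{-10}$.

If $q\ge2$, we have three bounds outside $B$. On $Z$, $|p|\le(a/a')^m\le v^{3/2}$. On $\Sigma'\times E$, which has volume $O(v^3)$, $|p|\le1$. On $\Sigma\times J_i$, (P3) gives $|p|\le Cm^2\kappa$. Therefore

$$
\int_{Z'\setminus B}p^2\le Cv^3+Cm^5\kappa^3\le m^Cv^3,\qquad\text{while}\qquad vX^2\asymp v^{1-2/q}m^{-4}.
$$

In both cases the ratio of the two integrals is at most $m^Cv^{\gamma_q}$. Since $v\le e^{-cm}$, the last part of (11) follows.

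*Step 4: the bound on $\zeta_m(Z')$.* Let $P\in\mathcal P_m$ satisfy $\int_{Z'}P^2\le1$. All estimates below are uniform in $P$. Its coefficient of $t^m$ is a constant multiple $b$ of that of $p$. Interpolation in $t$ therefore gives

$$
P=bp+R,\qquad R(s,t)=\sum_{i=1}^mP(s,t_i)l_i(t).
$$

Put $\Delta=\sum_i\max_{s\in\Sigma}|P(s,t_i)|$. If $q=1$, then $\Delta\le m\zeta_m(Z)\le Cm^2$. If $q\ge2$, then (P4) on the boxes $\Sigma\times J_i$ gives $\Delta\le Cm^{q+1}\kappa^{-1/2}=C(mv)^{-1/2}$. By the choice of $\rho$, in either case

$$
(1+m^2X\rho)\,\Delta=o(v^{-1/2}).\tag{13}
$$

Use (12), together with (P3) in each coordinate of $s\in\Sigma$. On $B$, this gives $|R|\le CX\Delta$ and $|\nabla_{s,t}R|\le Cm^2X\Delta$. At some point of $B$ we have $|P|\le v^{-1/2}$, and evaluating there yields

$$
|b|X\le Cv^{-1/2}+CX\Delta.\tag{14}
$$

By (13) and (14), the oscillation of $P$ on $B$ is at most

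$$
C|b|Xm\rho+Cm^2X\Delta\rho=o(v^{-1/2}).
$$

Hence $\max_B|P|\le(1+o(1))v^{-1/2}$. On $\Sigma\times E$, we have $|P|\le|b|+\Delta=o(v^{-1/2})$, because $X\to\infty$. On $Z$, we have $|P|\le\zeta_m(Z)=o(v^{-1/2})$. This proves the middle part of (11). ∎

**Proof of Theorem 4.** Start from any admissible set $Z_0$. At stage $j$, apply Lemma 3 to $Z_{j-1}$ with some $\omega_j\le2^{-j}$, obtaining $Z_j$, $B_j$, $v_j$, and $p_j$. Since $\log K_m+h(K_m)=o(m)$, we can take the degree $m_j>m_{j-1}$ so large that

$$
j\big(\log K_{m_j}+h(K_{m_j})\big)\le\log(1/v_j)\le\omega_jm_j.\tag{15}
$$

Every compact set $\mathcal Z\supset Z_j$ in a sufficiently small neighborhood of $Z_j$ satisfies

$$
v_j\,\zeta_{m_j}(\mathcal Z)^2\le1+2\omega_j,\qquad\int_{\mathcal Z\setminus B_j}p_j^2\le2v_j^{\gamma_q-\omega_j}\int_{B_j}p_j^2.\tag{16}
$$

The first inequality holds because $\{P\in\mathcal P_{m_j}:\int_{Z_j}P^2\le1\}$ is equicontinuous on bounded sets and contains the corresponding family for $\mathcal Z$. The second holds because the added volume tends to zero as the neighborhood shrinks.

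Let the later $\omega$'s decrease so quickly that $\mathcal Z=\overline{\bigcup_jZ_j}$ lies in all these neighborhoods. Then $\mathcal Z$ is compact and is the support of the uniform distribution $\mu$ on it.

We have $\mu(B_j)\zeta_{m_j}^2=v_j\zeta_{m_j}(\mathcal Z)^2$. By (16), this is at most $1+o(1)$, and it is at least $\int_{B_j}p_j^2\,d\mu/\|p_j\|^2=1-o(1)$. Hence

$$
\mu(B_j)\zeta_{m_j}^2\to1,\qquad\log n_j\sim\log(1/v_j).
$$

Together with (15), this proves (4).

Write $(m,n)=(m_j,n_j)$. The probability that no observation lies in $B_j$ is

$$
(1-\mu(B_j))^n=n^{-\theta+o(1)}.
$$

Conditional on this event, (16) shows that $\widehat\lambda_m\le\|p_j\|_n^2/\|p_j\|^2$ has mean at most $n^{-\gamma_q+o(1)}$. Jensen's inequality for $t\mapsto t^{-\alpha}$ gives (5).

Finally, the covariance matrix of the least-squares coefficients, conditional on the regressors, dominates $\underline\sigma^2\widehat Q_m^{-1}/n$. Thus $IMSE_n(m)\ge\underline\sigma^2\mathbb E\widehat\lambda_m^{-1}/n$, and (6) follows from (5). ∎

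**Proof of Theorem 5.** Put $\delta=\zeta_M^2/n$ and $L=\min(M,\log(1+n))$. Either part of Assumption 2(1) gives

$$
\delta\to0,\qquad\delta L=O(1).\tag{17}
$$

Apply Theorem 2 to the sample with one observation deleted, and halve the resulting $\eta$ to allow for the factor $(n-1)/n$. The function $\psi(t)=t^{-1}1(t\le\eta)$ is nonincreasing, and deleting a term from $\widehat Q_M$ cannot increase its smallest eigenvalue. By independence, there is therefore a sequence $\rho_n\to0$ such that, for every nonrandom function $H\ge0$,

$$
\mathbb E\Big[\psi(\widehat\lambda_M)\,\frac1n\sum_iH(z_i)\Big]\le\rho_n\,\mathbb EH(z_1).\tag{18}
$$

Let $J_m$ be the projection on the first $K_m$ coordinates of $\mathbb R^{K_M}$, and let $A_m$ be $\widehat Q_m^{-1}$ padded with zeros. Let $\widehat\Pi_m$ denote empirical projection on $\mathcal P_m$, and put $\widehat e=n^{-1}\sum_ix_{Mi}e_i$. Then

$$
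\sum_mw_m\widehat g_m-g=(U-b)+R_1+R_2,
$$

where

$$
b=\sum_mw_mr_m,\qquad U=x_M'\sum_mw_mJ_m\widehat e,
$$

$$
R_1=x_M'\sum_mw_m(A_m-J_m)\widehat e,\qquad R_2=\sum_mw_m\widehat\Pi_mr_m.
$$

Nesting gives $\langle r_m,r_\ell\rangle=\phi_{m\vee\ell}^2$, and so $\mathbb E\|U-b\|^2=I_n(w)$. By the triangle inequality, it suffices to show that $\mathbb E\|R_1\|^2$ and $\mathbb E\|R_2\|^2$ are $o(1)I_n(w)$ uniformly in $w$. We will use

$$
I_n(w)\ge\|b\|^2+\frac{\underline\sigma^2}n\sum_{m,\ell}w_mw_\ell K_{m\wedge\ell}.\tag{19}
$$

*The term $R_1$.* For $m\le\ell$ we have $J_m\widehat Q_MA_\ell=J_m$. It follows that

$$
\operatorname{tr}\big[(A_m-J_m)\widehat Q_M(A_\ell-J_\ell)\big]=\operatorname{tr}\big(\widehat Q_m^{-1}-2I+\widehat Q_m\big).
$$

Each eigenvalue $t$ of $\widehat Q_m$ contributes $(t-1)^2/t\le(t-1)^2/\eta+\psi(\widehat\lambda_M)$ to this trace. Also, $\mathbb E\operatorname{tr}(\widehat Q_m-I)^2\le\mathbb E|x_{mi}|^4/n\le\delta K_m$. Given the regressors, $\widehat e$ has mean zero and covariance at most $\overline\sigma^2\widehat Q_M/n$. By (18) and (19),

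$$
\mathbb E\|R_1\|^2\le\Big(\frac\delta\eta+\rho_n\Big)\frac{\overline\sigma^2}n\sum_{m,\ell}w_mw_\ell K_{m\wedge\ell}=o(1)I_n(w).
$$

*The term $R_2$ when $\widehat\lambda_M\le\eta$.* Since $b-R_2=\sum_mw_m(g-\widehat\Pi_mg)$, nesting of the empirical projections gives

$$
\|b-R_2\|_n^2=\sum_{m,\ell}w_mw_\ell\|g-\widehat\Pi_{m\vee\ell}g\|_n^2\le\sum_{m,\ell}w_mw_\ell\|r_{m\vee\ell}\|_n^2.
$$

Also $\|R_2\|^2\le\|R_2\|_n^2/\widehat\lambda_M$. Applying (18) with $H=2b^2+2\sum_{m,\ell}w_mw_\ell r_{m\vee\ell}^2$ yields

$$
\mathbb E\big[\|R_2\|^2\,1(\widehat\lambda_M\le\eta)\big]\le4\rho_n\|b\|^2=o(1)I_n(w).
$$

*The term $R_2$ when $\widehat\lambda_M>\eta$.* Let $\widehat s_m=n^{-1}\sum_ix_{mi}r_m(z_i)$, padded with zeros when necessary. On this event,

$$
\|R_2\|\le\Big|\sum_mw_m\widehat s_m\Big|+\frac1\eta\sum_mw_m\big|(\widehat Q_m-I)\widehat s_m\big|.\tag{20}
$$

Define $W_m=\sum_{\ell\le m}w_\ell$, $a_m=w_m/(W_m+1/n)$, and $d_m=w_m(W_m+1/n)\phi_m^2$. We have $a_m\le1$ and $a_m\le\log\frac{W_m+1/n}{W_{m-1}+1/n}$. With (19), this gives

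$$
\sum_ma_m\le L,\qquad\sum_md_m\le\|b\|^2+\frac{\phi_1^2}n\le CI_n(w).
$$

For any set $S$ of indices, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{m\in S}w_m\phi_m\Big)^2\le\Big(\sum_{m\in S}a_m\Big)\Big(\sum_{m\in S}d_m\Big).\tag{21}
$$

The first term in (20) is the norm of an average of centered independent vectors. Hence

$$
\mathbb E\Big|\sum_mw_m\widehat s_m\Big|^2\le\delta\int\max_j\Big(\sum_{m\ge j}w_mr_m\Big)^2d\mu.
$$

We bound the maximum by blocking, as in the Rademacher–Menshov inequality. Divide the indices into at most $2\sqrt L$ consecutive blocks, each with $\sum a_m\le2\sqrt L$. Every tail sum consists of part of one block and a tail starting at a block boundary. Each tail has squared norm at most $\|b\|^2$, because all inner products $\langle r_m,r_\ell\rangle$ are nonnegative. A part of block $S$ is bounded pointwise by $\sum_{m\in S}w_m|r_m|$, whose squared norm is at most the left side of (21). Summing over blocks gives

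$$
\mathbb E\Big|\sum_mw_m\widehat s_m\Big|^2\le4\delta\sqrt L\Big(\|b\|^2+\sum_md_m\Big)\le C\delta\sqrt L\,I_n(w).\tag{22}
$$

For the second term in (20), fix $m$ and put $Y_i=x_{mi}x_{mi}'-I$ and $\xi_i=x_{mi}r_m(z_i)$. Both are centered, and

$$
(\widehat Q_m-I)\widehat s_m=n^{-2}\sum_{i,j}Y_i\xi_j.
$$

A diagonal term equals $(|x_{mi}|^2-1)\xi_i$. Its mean has norm at most $\zeta_m^2\phi_m$ by Bessel's inequality, and its second moment is at most $\zeta_m^6\phi_m^2$. Off-diagonal terms are orthogonal unless their unordered index pairs agree. Since $\mathbb EY_i^2\preceq\zeta_m^2I$, each has second moment at most $\zeta_m^4\phi_m^2$. For $\delta\le1$, therefore,

$$
\Big(\mathbb E\big|(\widehat Q_m-I)\widehat s_m\big|^2\Big)^{1/2}\le\big(\delta+\delta^{3/2}+\sqrt2\,\delta\big)\phi_m\le4\delta\phi_m.
$$

Combining this with (20)–(22) and Minkowski's inequality, we obtain

$$
\mathbb E\big[\|R_2\|^2\,1(\widehat\lambda_M>\eta)\big]\le C\big(\delta\sqrt L+\delta^2L\big)I_n(w).
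$$

By (17), the right side is $o(1)I_n(w)$ uniformly in $w$. ∎
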